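\documentclass[final,3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ind}[1]{\mathbb{I}_{\{#1\}}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\sgn}{\mathrm{sgn}}

\begin{document}
\begin{frontmatter}
\title{Optimal online linear regression on $\ell^1$-balls for arbitrary residuals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study online linear regression on an $\ell^1$-ball of $\R^d$ when nothing is assumed about the size of the inputs or of the observations. We determine the minimax regret as a function of the entire list of input norms and comparator residuals. Up to constant factors it is given by an explicit integral, for the square loss and for every $\alpha$-loss with $\alpha\geq2$. One forecaster, which knows only the radius, attains this value on every individual sequence. A forecaster that is told the list beforehand cannot do better when the rounds come in the worst order. For the square loss, it follows that the regime transition found by Gerchinovitz and Yu occurs under a $p$-th moment condition exactly when $p>2$, and that the regret then grows as $T^{2/(p+2)}$ beyond the transition. The same integral gives the minimax regret of online convex optimization when each loss has its own Lipschitz and exp-concavity constants.
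\end{abstract}
\end{frontmatter}

\section{Introduction}

Two kinds of guarantees are classical for online regression on an $\ell^1$-ball. The first depends on the cumulative loss of the comparator. It allows unbounded observations, but it grows as $\sqrt{T\ln d}$. The second uses the curvature of the loss to remove the factor $\ln d$ and to reach logarithmic regret, but it scales with the largest observation, so that a single round can ruin it. Each kind summarizes the data by one number. We ask for the best guarantee that can be expressed through the sizes of \emph{all} the inputs and residuals, and whether it can be attained without knowing these sizes.

\subsection{Setting}

At each round $t\geq1$, the forecaster sees $\bx_t\in\R^d$, predicts $\hat y_t\in\R$, and then sees $y_t\in\R$. Its loss is $|y_t-\hat y_t|^\alpha$ for a fixed $\alpha\geq2$. The comparators range over $B_1(U)=\{\bu:\|\bu\|_1\leq U\}$. The residuals of $\bu$ and the regret against $\bu$ are
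\[
r_t(\bu)=y_t-\bu\cdot\bx_t,\qquad R_T(\bu)=\sum_{t=1}^T|y_t-\hat y_t|^\alpha-\sum_{t=1}^T|r_t(\bu)|^\alpha .
\]
Throughout, $h=\lceil\ln(\e d)\rceil$, and $L_m=\ln(\e d/m)$ for real $m\in[1,d]$. Unless stated otherwise, the symbols $\lesssim$ and $\asymp$ hide factors that depend only on $\alpha$.

\subsection{Contributions and related works}

Let $\|\bx_t\|_\infty\leq X$ and $\alpha=2$. The $\mathrm{EG}^\pm$ algorithm of Kivinen and Warmuth \cite{KW} has regret of order $UX(h\sum_tr_t^2)^{1/2}+hU^2X^2$, and these authors asked whether the logarithm is needed. A self-tuned algorithm with the same guarantee is given in \cite{ACG}. For $|y_t|\leq Y$, Gerchinovitz and Yu \cite{GY} used Maurey's argument to obtain bounds of order $dY^2\kappa\sqrt{\ln(1+1/\kappa)}$ for $\kappa\leq1$ and $dY^2\ln(1+\kappa)$ for $\kappa>1$, where $\kappa\asymp\sqrt T\,UX/(dY)$. Their lower bound matches up to logarithmic factors for particular values of $(T,U,X)$. For unknown $Y$ and for $\alpha$-losses, their Lipschitzification technique gives $\sqrt{T\ln d}$ rates.

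Later adaptive bounds with logarithmic regret are still scaled by the largest gradient or observation \cite{EK,MHE}. Other works allow a limited number of outlying or uncurved rounds \cite{ESKK,KI}, give minimax small-loss bounds for linear losses \cite{Mayo}, or study unconstrained comparators with bounded observations \cite{CQRZ}. We know of no earlier minimax result for $\ell^1$-balls in terms of a general list of magnitudes.

Our main contribution (Section~\ref{sec:rates}) is such a result. We define a functional $\Psi$ of the list $(\|\bx_t\|_\infty,|r_t(\bu)|)_{t\leq T}$. Theorem~\ref{thm:up} gives one forecaster with regret $\lesssim\Psi$ on all sequences, and Theorem~\ref{thm:low} gives a matching lower bound for every list. No logarithmic factor or additive term separates the two. Thus every valid regret bound that is a nondecreasing function of this list, and does not depend on the order of the rounds, follows from Theorem~\ref{thm:up} up to a constant.

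Our second contribution (Corollary~\ref{cor:mom}) is the phase diagram under moment conditions. It says when the factor $\ln d$ is needed and what replaces logarithmic regret. The exponents of $T$ agree with those obtained by Audibert \cite{Aud} for finite classes and i.i.d.\ data.

Our third contribution (Section~\ref{sec:oco}) extends both theorems to general convex losses with varying exp-concavity. For varying \emph{strong} convexity, the minimax regret was found in \cite{ABRT}.

The optimal forecaster is defined by backward induction, and we claim no efficient implementation. Section~\ref{sec:eff} gives an efficient forecaster for the square loss that loses one logarithmic factor.

Several of our tools are known. The passage between regret bounds and martingale inequalities follows \cite{AABR,RS,FRS}. Oversized rounds are set aside as in Davis's decomposition \cite{Davis} and in Lipschitzification \cite{GY}, and the separate term for the $h$ largest rounds has the form found in \cite{MS90} for Rademacher sums. Heavy-tailed sparsity priors appear in \cite{DT,Ger}. The new step (Section~\ref{sec:mart}) is to run Maurey's argument at many temperatures at once, with priors whose costs are summable for each comparator.

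\section{Optimal rates}\label{sec:rates}

To a list of pairs $(X_t,a_t)_{t\leq T}$ of nonnegative numbers (input norms and residual sizes) we attach
\begin{equation}\label{eq:triple}
G_t=UX_ta_t^{\alpha-1},\qquad b_t=a_t^\alpha,\qquad D_t=UX_t(a_t+UX_t)^{\alpha-1}.
\end{equation}
These measure the gradient of the loss, its inverse exp-concavity (or \emph{temperature}), and its range over the ball. For a set $S$ of rounds, put $Q_S(\tau)=\sum_{t\in S}G_t^2\,\ind{b_t>\tau}$ and
\begin{equation}\label{eq:J}
J_m(S)=\int_0^\infty m\ln\Bigl(1+\frac{L_m\,Q_S(\tau)}{m^2\tau^2}\Bigr)\dd\tau,\qquad J(S)=\max_{1\leq m\leq d}J_m(S).
\end{equation}
Let $\Lambda$ be the sum of the $h$ largest $D_t$ (of all of them if $T\leq h$). Our functional is
\begin{equation}\label{eq:Psi}
\Psi=\Lambda+\min_{|O|\leq h}J(O^c),
\end{equation}
where $O^c=\{1,\dots,T\}\setminus O$. These definitions make sense for any triples with $D_t\geq G_t\geq0$ and $b_t\in[0,\infty]$. Their elementary properties are collected in Lemma~\ref{lem:J}.

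\subsection{Upper bound}

\begin{theorem}[Upper bound]\label{thm:up}
Let $d\geq1$, $U>0$ and $\alpha\geq2$. There is a deterministic forecaster, depending only on these parameters, such that for all $T\geq1$, all sequences in $(\R^d\times\R)^T$ and all $\bu\in B_1(U)$,
\[
R_T(\bu)\leq C_\alpha\,\Psi\Bigl(\bigl(\|\bx_t\|_\infty,|r_t(\bu)|\bigr)_{t\leq T}\Bigr).
\]
The constant $C_\alpha$ depends only on $\alpha$.
\end{theorem}

For $\alpha=2$, bounding $Q_S(\tau)$ by $Q_S(0)$ gives back the rate of $\mathrm{EG}^\pm$. If all residuals are at most $Y$, then $Q_S$ vanishes beyond $Y^2$, and \eqref{eq:J} gives the two rates of \cite{GY}.

The proof rests on the next inequality, which is proved in Section~\ref{sec:mart}. We work on a finite filtered probability space and write $\E_t$ for the expectation given the past before round $t$. Let $\bw_t\in B_1(1)$ be predictable. Let $(\bg_t,D_t,G_t,b_t)$ be adapted, with $\|\bg_t\|_\infty\leq G_t\leq D_t$, and with $G_t=0$ whenever $b_t=0$. Put $\phi_t(\bu)=\bg_t\cdot(\bu-\bw_t)$ and $0/0=0$. A \emph{selection} is an adapted sequence $\chi_t\in\{0,1\}$. For $\gamma\in(0,1/8]$, define
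\[
M_\chi(\bu)=\sum_{t=1}^T\Bigl(\chi_t\phi_t-\E_t[\chi_t\phi_t]-\gamma\chi_t\frac{\phi_t^2}{b_t}-8\gamma\,\E_t\Bigl[\chi_t\frac{\phi_t^2}{b_t}\ind{|\phi_t|>2b_t}\Bigr]\Bigr),
\]
where $\phi_t=\phi_t(\bu)$. This expression is additive in $\chi$. We write $M$ when all rounds are selected.

\begin{proposition}\label{prop:mart}
For an absolute constant $C$, we have $\E\sup_{\bu\in B_1(1)}M(\bu)\leq(C/\gamma)\,\E\Psi$.
\end{proposition}

\begin{proof}[Proof (of Theorem~\ref{thm:up})]
Rescale the inputs so that $U=1$, and put $X_t=\|\bx_t\|_\infty$. We predict $\bw_t\cdot\bx_t$, where $\bw_t\in B_1(1)$ may depend on $\bx_t$. Write $\Psi(r)$ for the value of $\Psi$ on the list $(X_t,|r_t|)_t$.

By Lemma~\ref{lem:dual}, it suffices to treat random sequences on finite probability spaces, with $\bx_t$ predictable and with $\bw_t$ minimizing $\E_t|y_t-\bw\cdot\bx_t|^\alpha$ over the ball. We must show that
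\begin{equation}\label{eq:goal}
\E\sup_{\bu\in B_1(1)}\bigl\{R_T(\bu)-C_\alpha\Psi(r(\bu))\bigr\}\leq0 .
\end{equation}
A sequence that stops early is padded with rounds $(\boldsymbol 0,0)$, which change neither term.

Put $e_t=y_t-\bw_t\cdot\bx_t$ and $\Delta_t=(\bu-\bw_t)\cdot\bx_t$, so that $r_t(\bu)=e_t-\Delta_t$. We apply Proposition~\ref{prop:mart} with $\bg_t=\sgn(e_t)|e_t|^{\alpha-1}\bx_t$ and with the triples \eqref{eq:triple} of the pairs $(X_t,|e_t|)$. There is $\gamma\in(0,1/8]$, depending only on $\alpha$, such that for all real $e$ and $\Delta$,
\begin{equation}\label{eq:uc}
|e|^\alpha-|e-\Delta|^\alpha\leq\alpha\Bigl(\sgn(e)|e|^{\alpha-1}\Delta-9\gamma\bigl(|e|^{\alpha-2}\Delta^2+|\Delta|^\alpha\bigr)\Bigr).
\end{equation}
Indeed, the Bregman divergence of $|\cdot|^\alpha$ divided by $|e|^{\alpha-2}\Delta^2+|\Delta|^\alpha$ is a positive continuous function of $\Delta/e$, with positive limits at $0$ and $\pm\infty$.

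The optimality of $\bw_t$ gives $\E_t\phi_t\leq0$. We also have $\phi_t^2/b_t\leq|e_t|^{\alpha-2}\Delta_t^2$. If $|\phi_t|>2b_t$, then $|\Delta_t|>|e_t|$, and so $\phi_t^2/b_t\leq|\Delta_t|^\alpha$. Since $\Delta_t$ is predictable, \eqref{eq:uc} yields
\begin{equation}\label{eq:RM}
R_T(\bu)\leq\alpha M(\bu)-\alpha\gamma\sum_t|\Delta_t|^\alpha .
\end{equation}

It remains to compare $\Psi(e)$ with $\Psi(r)$, where $r=r(\bu)$. As $|\Delta_t|\leq2X_t$, we have $\Lambda(e)\leq3^{\alpha-1}\Lambda(r)$. Let $O$ consist of the $h$ rounds with the largest $D_t(r)$. In each round, $|e_t|\leq2|r_t|$ or $|e_t|\leq2|\Delta_t|$. Outside $O$ we have $X_t^\alpha\leq\Lambda(r)/h$, whence $X_t^2|\Delta_t|^{2\alpha-2}\leq2^{\alpha-2}|\Delta_t|^\alpha\Lambda(r)/h$. Splitting $O^c$ according to the two cases and using Lemma~\ref{lem:J}(a,b,d), we get
\[
\Psi(e)\leq3^{\alpha-1}\Lambda(r)+2^\alpha\pi\Psi(r)+2^\alpha\pi\Bigl(2^{\alpha-2}\Lambda(r)\sum_t|\Delta_t|^\alpha\Bigr)^{1/2}.
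\]
Hence $(\alpha C/\gamma)\Psi(e)\leq C_\alpha\Psi(r)+\alpha\gamma\sum_t|\Delta_t|^\alpha$ for every $\bu$, if $C_\alpha$ is large enough. Together with \eqref{eq:RM} and Proposition~\ref{prop:mart}, this proves \eqref{eq:goal}.
\end{proof}

\subsection{Lower bound}

\begin{theorem}[Lower bound]\label{thm:low}
Let $d,T\geq1$, $U>0$, $\alpha\geq2$, and let $(X_t,a_t)_{t\leq T}$ be any list of pairs of nonnegative numbers. The list can be ordered so that the following holds. For every forecaster, there are a sequence and a vector $\bu\in B_1(U)$ such that $\|\bx_t\|_\infty\leq X_t$ and $|r_t(\bu)|\leq a_t$ for all $t$, and
\[
R_T(\bu)\geq c_\alpha\,\Psi\bigl((X_t,a_t)_{t\leq T}\bigr).
\]
The constant $c_\alpha>0$ depends only on $\alpha$. The forecaster may know the ordered list. If it is randomized, the bound holds in expectation.
\end{theorem}

The proof is given in \ref{app:low}. Since $\Psi$ is nondecreasing and ignores the order of the rounds, the two theorems identify it as the minimax regret of the list.

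\subsection{Application to moment conditions}

Let $\mathcal R_p$ be the minimax value of $R_T(\bu)$ over all sequences and all $\bu\in B_1(U)$ with $\|\bx_t\|_\infty\leq X$ and $(T^{-1}\sum_t|r_t(\bu)|^p)^{1/p}\leq\sigma$.

\begin{corollary}\label{cor:mom}
Let $T\geq2h$ and $\kappa=\sqrt T\,UX/(d\sigma)$. Up to factors depending only on $\alpha$ and $p$,
\[
\mathcal R_p\asymp h(UX)^\alpha+
\begin{cases}
UX\sigma^{\alpha-1}\,h\,(T/h)^{(\alpha-1)/p}&\text{if }\alpha-1\leq p\leq2\alpha-2,\\[2pt]
d\sigma^\alpha\,\kappa\sqrt{\ln(\e\min\{d,1/\kappa\})}&\text{if }2\alpha-2<p\leq\infty\text{ and }\kappa\leq1,\\[2pt]
d\sigma^\alpha\,\kappa^{2\alpha/(p+2)}&\text{if }2\alpha-2<p<\infty\text{ and }\kappa>1,\\[2pt]
d\sigma^\alpha\ln(1+\kappa)&\text{if }p=\infty\text{ and }\kappa>1.
\end{cases}
\]
For $\alpha=2$ and $\kappa\geq2$, the minimax regret under the condition $T^{-1}\sum_t\exp(r_t(\bu)^2/\sigma^2)\leq2$ is of order $hU^2X^2+d\sigma^2\ln^2\kappa$. The forecaster of Theorem~\ref{thm:up} attains all these rates.
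\end{corollary}

The computation is in \ref{app:mom}. We comment on the square loss. The case $p=2$ is the framework of \cite{KW}. There the factor $\ln d$ is needed at every horizon, and no transition occurs. Any moment beyond the second restores the rate of \cite{GY} for $\kappa\leq1$, and gives a regret growing as $d^{(p-2)/(p+2)}T^{2/(p+2)}$ for $\kappa>1$. Inserting the largest possible residual in a logarithmic bound would give only $d\,T^{2/p}\ln T$.

When $UX\leq Y$, the case $p=\infty$ with radius $U/2$ and $\sigma=Y/2$ involves only observations in $[-Y,Y]$. So the upper bound of \cite[Theorem~1]{GY} is sharp up to a constant for each fixed $(d,T,U,X,Y)$ with $UX\leq Y$ and $T\geq2h$. In that range, this answers the question raised after their Theorem~2.

\section{Maurey's argument at many temperatures}\label{sec:mart}

Maurey's argument replaces $\bu$ by a random vector with mean $\bu$, and pays for its entropy and its variance. The balance between the two depends on the temperature, so rounds of different temperatures need different roundings. We shall split the rounds into classes and round $\bu$ separately for each class. Each class alone may cost as much as $\Psi$. The point is to ensure that no $\bu$ is expensive for many classes at once.

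For a product measure $\rho$ on $\R^d$, let $\var(\rho)$ be the sum of the variances of its coordinates. A \emph{rounding} of $\bu$ is a product measure with bounded support and mean $\bu$.

\begin{lemma}[One temperature]\label{lem:one}
Let $\chi$ be a selection of rounds with $b_t\leq\tau$, and let $\nu$ be a probability measure on $\R^d$. There is a random variable $W$ with $\E W\leq0$ such that, for all $\bu$ and all roundings $\rho$ of $\bu$,
\[
M_\chi(\bu)\leq\frac\tau\gamma\bigl(\KL(\rho,\nu)+W\bigr)+\frac\gamma\tau\,\var(\rho)\,V,\qquad V=\sum_t\bigl(\chi_tG_t^2+8\,\E_t[\chi_tG_t^2]\bigr).
\]
\end{lemma}

\begin{proof}
Let $\beta(x)=8(|x|-1/4)_+^2$. We have $\e^{x-x^2}\leq1+x+\beta(x)$ on $\R$. For $x\geq-1/2$ this follows from $\ln(1+x)\geq x-x^2$, and for $x<-1/2$ from $\beta(x)\geq|x|$. Therefore, for every adapted real sequence $(z_t)$,
\begin{equation}\label{eq:super}
\E\exp\sum_t\bigl(z_t-\E_tz_t-z_t^2-\E_t\beta(z_t)\bigr)\leq1 .
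\end{equation}
Take $z_t(\bt)=\gamma\chi_t\phi_t(\bt)/\tau$, let $F(\bt)$ be the sum in \eqref{eq:super}, and set $W=\ln\int\e^F\dd\nu$. Then $\E W\leq0$, and the Donsker--Varadhan inequality gives $\int F\dd\rho\leq\KL(\rho,\nu)+W$ for all $\rho$.

Under $\rho$, the variable $z_t(\bt)$ has mean $z_t(\bu)$ and variance at most $s_t=(\gamma/\tau)^2\chi_tG_t^2\var(\rho)$. As $\beta'$ is $16$-Lipschitz, $\int\beta(z_t)\dd\rho\leq\beta(z_t(\bu))+8s_t$. Next, $(\tau/\gamma)z_t(\bu)^2\leq\gamma\chi_t\phi_t^2/b_t$ and $\beta(x)\leq8x^2\ind{|x|>1/4}$. Finally, $|z_t(\bu)|>1/4$ implies $|\phi_t|>2b_t$. Multiplying by $\tau/\gamma$ gives the claim.
\end{proof}

\begin{lemma}[Summable roundings]\label{lem:round}
For $H\in\{1,2,4,\dots\}$ let $m(H)=d\,\e^{1-2H}$. There are probability measures $\nu_H$ such that every $\bu\in B_1(1)$ has roundings $\rho_H$ with
\[
\sum_H\Bigl(\frac{\KL(\rho_H,\nu_H)}{m(H)}+\frac{m(H)\,\var(\rho_H)}H\Bigr)\leq C,
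\]
where $C$ is an absolute constant.
\end{lemma}

\begin{proof}
Fix $H$, and put $m=m(H)\leq d$ and $p=m/(dH)\leq1/\e$. Under $\nu_H$ the coordinates are independent. Each is $0$ with probability $1-p$, and otherwise has density $(m/2)(1+m|\theta|)^{-2}$.

Consider a coordinate $u\geq0$ of $\bu$; negative coordinates are treated symmetrically. Set
\[
\lambda=\ln(\e+du),\qquad z=mu,\qquad\omega=\max\{z,\sqrt{\lambda H}\}\geq1,\qquad q=z/\omega .
\]
We round $u$ to $0$ with probability $1-q$, and otherwise to a uniform point of $[(\omega-1)/m,(\omega+1)/m]$. The mean is $u$, and the variance is $(z(\omega-z)+q/3)/m^2$. The divergence from the prior is at most
\[
2p+q\ln(q/p)+2q\ln(2+\omega)\leq2p+5q(\lambda+\ln H),
\]
because $q/p\leq duH$ and $\ln(2+\omega)\leq2(\lambda+\ln H)$. So this coordinate contributes at most
\[
\frac2{dH}+u\Bigl[\frac{6(\lambda+\ln H)}\omega+\frac{\omega-z}H\Bigr]
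\]
to the term of index $H$.

If $\lambda\leq8H$, the bracket is at most $7\sqrt{\lambda/H}+6(\ln H)/\sqrt H$. If $\lambda>8H$, then $z=(\e^\lambda-\e)\e^{1-2H}\geq\e^{3\lambda/4}\geq\sqrt{\lambda H}$. In that case $\omega=z$, and the bracket is at most $12\lambda\e^{-3\lambda/4}\leq1/\sqrt H$. The sum of $\sqrt{\lambda/H}$ over the dyadic $H\geq\lambda/8$ is less than $10$. Hence the brackets have a sum over $H$ that is bounded uniformly in $\lambda$. We conclude by summing over the coordinates.
\end{proof}

\begin{proof}[Proof (of Proposition~\ref{prop:mart})]
All constants in this proof are absolute. Rounds with $G_t=0$ do not contribute to $M$ and are never selected.

\smallskip\noindent\textbf{Step 1: epochs and oversized rounds.}
Let $\Psi_t$ be the value of $\Psi$ on the first $t$ rounds, with $\Psi_0=0$. Let $v_t$ be the least element of $\{0\}\cup2^{\mathbb Z}$ that is at least $\Psi_{t-1}$. The sequence $(v_t)$ is predictable and nondecreasing. \emph{Epoch $v$} is the set $\{t:v_t=v\}$. The values $v$ of the nonempty epochs sum to at most $2v_T\leq4\Psi_T$.

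Call round $t$ \emph{oversized} if $D_t>v_t/h$, and \emph{regular} otherwise. All rounds of epoch $v$ but the last lie in a prefix with $\Lambda\leq\Psi\leq v$. So fewer than $h$ of them are oversized, and these have $\sum D_t\leq v$. The last round of the epoch has $D_t\leq\Psi_t$, and $\Psi_t\leq v_{t+1}$ unless $t=T$. Altogether the oversized rounds have $\sum D_t\leq9\Psi_T$. Since $|\phi_t|\leq2D_t$, they contribute at most $36\,\E\Psi_T$ to $\E\sup M$.

Now fix $v>0$, and condition on the past at the start of epoch $v$. It suffices to show that the regular rounds of this epoch contribute $\lesssim v/\gamma$.

\smallskip\noindent\textbf{Step 2: what is known within an epoch.}
Let $S$ be the set of these rounds, and write $Q=Q_S$. After removing at most $h+1$ rounds, $S$ lies in a set with $J\leq v$. The removed rounds have $G_t\leq v/h$. By Lemma~\ref{lem:J}(a,b,c),
\begin{equation}\label{eq:epoch}
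J(S)\leq v+\pi\sqrt2\,v\leq6v,\qquad Q(v/m)\leq\e^6v^2/L_m\quad(1\leq m\leq d).
\end{equation}
For a selection $\chi$ inside $S$, put $A=\sum_t\chi_tG_t^2$ and $\bar A=\sum_t\E_t[\chi_tG_t^2]$. As $\e^{-x}\leq1-x/2$ on $[0,1]$, we have $\E\exp\bigl((h/v)^2(\bar A/2-A)\bigr)\leq1$. Let $Z$ be the positive part of this exponent. The quantity $V$ of Lemma~\ref{lem:one} then satisfies
\begin{equation}\label{eq:V}
V\leq17A+16(v/h)^2Z,\qquad\E Z\leq1 .
\end{equation}
Let $K=\lfloor\log_2L_1\rfloor$, and let $m_k=d\exp(1-2^k)$ for $0\leq k\leq K$. Then $m_0=d$, $m_K\geq1$ and $L_{m_k}=2^k$. We split $S$ according to $b_t$.

\smallskip\noindent\textbf{Step 3: low temperatures, $b_t\leq v/d$.}
For $j\geq0$ let $\tau_j=2^{-j}v/d$. Class $j$ consists of the rounds with $\tau_j/2<b_t\leq\tau_j$. Only finitely many classes occur. Apply Lemma~\ref{lem:one} with $\tau=\tau_j$ and with the prior density $(d/2)^d\e^{-d\|\bt\|_1}$. Take $\rho$ uniform on $\bu+[-\delta,\delta]^d$, where $(d\delta)^{-2}=1+V_j/(d\tau_j)^2$. Then $\KL\leq d\ln(1/(d\delta))+2d$ and $\var(\rho)\leq d\delta^2$. By \eqref{eq:V}, apart from its term in $W$, class $j$ contributes
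\[
\lesssim\frac{d\tau_j}\gamma\Bigl(1+\ln\Bigl(1+\frac{A_j}{d^2\tau_j^2}\Bigr)+\ln(1+4^jZ_j)\Bigr).
\]
The first and third terms have total expectation $\lesssim v/\gamma$. For the second, note that $Q(\tau)\geq A_j$ on the disjoint intervals $(\tau_j/4,\tau_j/2]$. Its sum over $j$ is thus at most $4J_d(S)/\gamma\leq24v/\gamma$.

\smallskip\noindent\textbf{Step 4: intermediate temperatures, $v/d<b_t\leq v/m_K$.}
For $0\leq k<K$, class $k$ consists of the rounds with $v/m_k<b_t\leq v/m_{k+1}$. Put $H=2^k\leq h$, so that $m_{k+1}=m(H)$. By \eqref{eq:epoch} and \eqref{eq:V},
\[
V_k\lesssim\frac{v^2}H(1+Z^*),\qquad\text{where }Z^*=\frac1h\sum_{k<K}Z_k\text{ and }\E Z^*\leq1 .
\]
Apply Lemma~\ref{lem:one} with $\tau=v/m(H)$ and with the measures of Lemma~\ref{lem:round}. Apart from their terms in $W$, these classes together contribute, for every $\bu$,
\[
\lesssim\frac v\gamma(1+Z^*)\sum_H\Bigl(\frac{\KL(\rho_H,\nu_H)}{m(H)}+\frac{m(H)\var(\rho_H)}H\Bigr)\lesssim\frac v\gamma(1+Z^*).
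\]

\smallskip\noindent\textbf{Step 5: high temperatures, $b_t>v/m_K$.}
Here we drop the quadratic terms of $M_\chi$. What remains is $\bu\cdot\sum_t(\chi_t\bg_t-\E_t[\chi_t\bg_t])$, plus a centered term that does not depend on $\bu$. Apply \eqref{eq:super} to the $2d$ sequences $z_t=\pm\eta\chi_tg_{t,i}$, and use $\beta(x)\leq8x^2$. The expected supremum is at most $\ln(2d)/\eta+9\eta\,\E A$. By \eqref{eq:epoch}, $A\lesssim v^2/h$. The choice $\eta=h/v$ gives a contribution $\lesssim v$, which completes the proof.
\end{proof}

\section{General convex losses}\label{sec:oco}

In online convex optimization the player chooses $\bw_t\in B_1(U)$ and then receives a differentiable convex loss $\ell_t$. Suppose that $\ell_t$ is revealed together with two numbers $0<G_t\leq b_t\leq\infty$. Here $G_t$ is a finite bound on $U\|\nabla\ell_t\|_\infty$ over the ball, and $\exp(-\ell_t/b_t)$ is concave on the ball. The value $b_t=\infty$ stands for a loss that is merely convex. Define $\Psi$ by \eqref{eq:Psi} with $D_t=G_t$.

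\begin{theorem}\label{thm:oco}
There is a deterministic strategy, depending only on $d$ and $U$, such that for all $T$ and all such losses,
\[
\sum_{t=1}^T\ell_t(\bw_t)-\min_{\bu\in B_1(U)}\sum_{t=1}^T\ell_t(\bu)\leq C\,\Psi .
\]
Conversely, for every list $(G_t,b_t)_{t\leq T}$ and every strategy, there are losses with these constants, in some order, on which the regret is at least $c\,\Psi$. The constants $C,c>0$ are absolute.
\end{theorem}

For example, inserting $k$ merely convex losses with $G_t=1$ at unknown times raises the bound by $O(\sqrt{kh})$ plus a constant multiple of its previous value.

\begin{proof}
Let $U=1$. By Lemma~\ref{lem:dual} we may assume that the losses are random and that $\bw_t$ minimizes $\E_t\ell_t$. Take $\bg_t=-\nabla\ell_t(\bw_t)$, so that $\E_t\phi_t\leq0$ and $|\phi_t|\leq2b_t$. Exp-concavity and the bound $\ln(1+x)\leq x-x^2/6$ on $(-1,2]$ give
\[
\ell_t(\bw_t)-\ell_t(\bu)\leq b_t\ln(1+\phi_t/b_t)\leq\phi_t-\phi_t^2/(6b_t).
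\]
For $b_t=\infty$, the resulting inequality is convexity. So the regret against $\bu$ is at most $M(\bu)$ with $\gamma=1/8$, and Proposition~\ref{prop:mart} applies.

For the converse we may assume $b_t<\infty$, by monotone convergence. Apply Theorem~\ref{thm:low} with $\alpha=2$, $a_t=\sqrt{b_t}$ and $X_t=G_t/a_t\leq a_t$. On the resulting sequence, $|y_t-\bw\cdot\bx_t|\leq3a_t$ over the whole ball. Hence the losses $(y_t-\bw\cdot\bx_t)^2/18$ admit the constants $(G_t,b_t)$.
\end{proof}

\section{An efficient forecaster for the square loss}\label{sec:eff}

If a logarithmic factor may be lost, two classes of rounds suffice. One can then combine entropic regularization, the analysis of ridge regression \cite{AW,Vovk} and the tuning of \cite{REGK}.

\begin{proposition}\label{prop:eff}
Let $\alpha=2$, and suppose that $U$ and a bound $X$ on $\|\bx_t\|_\infty$ are known. There is a forecaster that solves two convex programs in $2d$ variables per round and satisfies, for all $T$, all $\bu\in B_1(U)$ and all $\tau>0$,
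\[
R_T(\bu)\leq161\,hU^2X^2+16\,d\tau\ln(1+T)+18\,UX\Bigl(h\sum_tr_t(\bu)^2\,\ind{r_t(\bu)^2>\tau}\Bigr)^{1/2}.
\]
In particular, $R_T(\bu)\lesssim\ln(\e dT)\,\Psi\bigl((X,|r_t(\bu)|)_{t\leq T}\bigr)$.
\end{proposition}

\begin{proof}
Let $U=X=1$. Let $\Omega(\bu)\in[0,h]$ be the least divergence from the uniform law of a law with mean $\bu$ on the $2d$ vertices of the ball. By Pinsker's inequality, $\Omega$ is $1$-strongly convex for $\|\cdot\|_1$. With $e_t$ and $\Delta_t$ as in Section~\ref{sec:rates}, define recursively
\[
f_t(\bu)=-2e_t\Delta_t+\tfrac12\Delta_t^2,\qquad F_t=\lambda_t\Omega+\sum_{s<t}f_s,\qquad\lambda_t=1+\frac1h\sum_{s<t}\delta_s ,
\]
where $\bw_t$ minimizes $F_t$ and $\delta_t=\min F_t-\min(F_t+f_t)\geq0$. We predict $\bw_t\cdot\bx_t$. Since $\min F_1=0$ and $\min F_{t+1}\geq\min F_t-\delta_t$,
\[
R_T(\bu)=-\sum_tf_t(\bu)-\tfrac12\sum_t\Delta_t^2\leq h+2\sum_t\delta_t-\tfrac12\sum_t\Delta_t^2 .
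\]
Let $\Sigma_t=I+\sum_{s\leq t}\bx_s\bx_s^\top$. The bound $|\Delta_t|\leq2$ and the strong convexity of $F_t$ give
\[
\delta_t\leq\min\bigl\{4|e_t|,\ 2e_t^2/\lambda_t,\ 2e_t^2\,\bx_t^\top\Sigma_t^{-1}\bx_t\bigr\}.
\]
The rounds with $e_t^2\leq4\tau$ thus have $\sum\delta_t\leq8\tau\ln\det\Sigma_T\leq8d\tau\ln(1+T)$. Over the other rounds,
\[
\Bigl(\sum\delta_t\Bigr)^2\leq\sum(2h\lambda_t\delta_t+\delta_t^2)\leq20h\sum e_t^2\leq80h\sum\bigl(r_t^2\ind{r_t^2>\tau}+\Delta_t^2\bigr).
\]
The first claim follows from $2\sqrt{80hx}-x/2\leq160h$. For the second, take $\tau=\Psi/d$. We have $\Psi\geq\Lambda\geq1$, and Lemma~\ref{lem:J}(c) gives $\sum_tr_t^2\ind{r_t^2>\tau}\leq2\Psi^2+\Lambda^2$.
\end{proof}

\section{Adaptation to unknown $U$}

For bounded observations, the radius can be learned at a small additive cost \cite[Section~4]{GY}. By contrast, no forecaster satisfies the bound of Theorem~\ref{thm:up} for all radii at once. Suppose that the bound holds with constant $C$ for some radius $U$. Fix the past and $\bx_t$, take $y_t=-a\,\sgn(\hat y_t)$, and let $a\to\infty$. Then $R_t(\boldsymbol0)/a^{\alpha-1}\to\alpha|\hat y_t|$, while $\Psi/a^{\alpha-1}\to U\|\bx_t\|_\infty$. So all predictions satisfy $|\hat y_t|\leq CU\|\bx_t\|_\infty/\alpha$. The regret is then linear on a constant noise-free sequence whose comparator has a larger norm than $CU/\alpha$. The radius is therefore the one piece of prior knowledge that our guarantee requires. We do not know whether, given the radius, the guarantee can be attained up to a constant in polynomial time.

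\appendix

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:low}}\label{app:low}

Let $U=1$. We describe three random sequences, each with a comparator, built from independent uniform signs $\xi_t$. Each uses some of the pairs in a fixed order. The unused pairs are placed last, with $(\bx_t,y_t)=(\boldsymbol0,0)$, and these rounds cannot decrease the regret. Let $R$ be the largest of the three expected regrets that these sequences force on every forecaster. It suffices to show that $\Psi\lesssim R$.

Let $O$ consist of the $h$ rounds with the largest $D_t$, and choose $m$ with $J(O^c)=J_m(O^c)$. We use the features of Lemma~\ref{lem:embed} and the following fact. If nonnegative numbers are dealt cyclically into piles, in decreasing order, then each pile differs from the average pile by at most the largest number.

\smallskip\noindent\textbf{Step 1: one round per feature.}
Suppose that round $t$ has a feature $\bz$ of its own and an amplitude $w_t\geq0$. Put $\bx_t=X_t\bz$ and $y_t=\xi_t(a_t+X_tw_t)$, and choose $\bu$ with $\bu\cdot\bz=\xi_tw_t$. The residual has size $a_t$. By convexity, the expected regret in this round is at least
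\begin{equation}\label{eq:oneround}
(a_t+X_tw_t)^\alpha-a_t^\alpha\geq X_tw_t(a_t+X_tw_t)^{\alpha-1}\geq w_tG_t .
\end{equation}
For the first sequence, apply Lemma~\ref{lem:embed} with parameter $1$. It gives $\lfloor L_1\rfloor\geq h/2$ blocks. Assign the rounds with the largest $D_t$ to distinct blocks, with $w_t=c_0$. The first inequality in \eqref{eq:oneround} gives $R\geq c_0^\alpha\Lambda/2$.

From now on apply Lemma~\ref{lem:embed} with parameter $m$, and put $N=nH$. Let $P$ consist of the $N$ rounds of $O^c$ with the largest $G_t$, or of all of $O^c$ if it has fewer rounds. Put $E_P=\sum_{t\in P}G_t^2$. For the second sequence, deal the numbers $G_t^2$, $t\in P$, into the $H$ blocks. In each block take amplitudes proportional to $G_t$, with Euclidean norm $c_0$. Since $G_t\leq\Lambda/h$ on $P$ and $H\leq h$, inequality \eqref{eq:oneround} gives $R\geq c_0(\sqrt{HE_P}-\Lambda)$. Let $S=O^c\setminus P$ and $\Gamma=\max_{t\in S}G_t$, with $\Gamma=0$ if $S$ is empty. As $N\Gamma^2\leq E_P$, we obtain
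\begin{equation}\label{eq:P}
J_m(P)\leq\pi\sqrt{2HE_P}\lesssim R,\qquad\sqrt{HN}\,\Gamma\lesssim R .
\end{equation}

\smallskip\noindent\textbf{Step 2: many rounds per feature.}
Discard the rounds of $S$ with $G_t=0$. Number the others so that $b_1\geq b_2\geq\cdots$, and put $E_k=\sum_{t\leq k}G_t^2$. Let $c_1=2^{-\alpha-1}/\alpha$ and $\varepsilon_l=4^{-l}c_0/(2\sqrt n)$ for $l\geq0$. Let $k_l$ be the largest $k$ such that
\begin{equation}\label{eq:kl}
\varepsilon_l\sqrt{E_k/N+\Gamma^2}\leq c_1b_k ,
\end{equation}
with $k_l=0$ if there is none, and put $k_{-1}=0$. The sequence $(k_l)$ is nondecreasing. \emph{Phase $l$} consists of the rounds $k_{l-1}<t\leq k_l$. Deal them into the $N$ features, now denoted $\bz_1,\dots,\bz_N$, according to $G_t^2$. Let $F_{l,i}$ be the sum of $G_t^2$ over the rounds of phase $l$ and feature $i$. In these rounds, the third sequence is
\[
\bx_t=X_t\bz_i,\qquad y_t=X_t\zeta_{l,i}+\xi_ta_t/2 .
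\]
Here $\zeta_{0,i}=0$ and $\zeta_{l+1,i}=\zeta_{l,i}+\varepsilon_l\,\sgn(Z_{l,i})$, where $Z_{l,i}=\sum\xi_tG_t$ over the same rounds. The limit $\zeta_i=\lim_l\zeta_{l,i}$ satisfies
\[
|\zeta_i-\zeta_{l,i}|\leq\tfrac43\varepsilon_l,\qquad(\zeta_i-\zeta_{l,i})Z_{l,i}\geq\tfrac23\varepsilon_l|Z_{l,i}| .
\]
In particular $|\zeta_i|\leq c_0/\sqrt n$, so some $\bu\in B_1(1)$ has $\bu\cdot\bz_i=\zeta_i$ for all $i$.

The residual of $\bu$ is $\xi_ta_t/2-\delta_t$, where $\delta_t=X_t(\zeta_i-\zeta_{l,i})$. By \eqref{eq:kl}, $\varepsilon_lG_t\leq c_1b_t$, that is, $\varepsilon_lX_t\leq c_1a_t$. Thus $|\delta_t|\leq a_t/2$, and the residual has size at most $a_t$. By Taylor's formula, the loss of $\bu$ is at most
\[
(a_t/2)^\alpha-\alpha(a_t/2)^{\alpha-1}\xi_t\delta_t+\tfrac12\alpha^2a_t^{\alpha-2}\delta_t^2 .
\]
The expected loss of the forecaster is at least $(a_t/2)^\alpha$. So phase $l$ and feature $i$ yield an expected regret of at least
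\[
\tfrac23\alpha2^{1-\alpha}\varepsilon_l\,\E|Z_{l,i}|-\alpha^2\varepsilon_l^2F_{l,i}/b_{k_l}\geq\tfrac15\alpha2^{1-\alpha}\varepsilon_l\sqrt{F_{l,i}}.
\]
We used Khintchine's inequality $\E|Z_{l,i}|\geq\sqrt{F_{l,i}/2}$, and the bound $\varepsilon_l\sqrt{F_{l,i}}\leq c_1b_{k_l}$, which follows from \eqref{eq:kl} and the dealing. The dealing also gives $\sqrt{F_{l,i}}\geq\sqrt{E_{k_l}/N}-\sqrt{E_{k_{l-1}}/N}-\Gamma$. Sum over $i$, and then over $l$ by parts. Since $N\varepsilon_0\Gamma\leq\sqrt{HN}\,\Gamma\lesssim R$ by \eqref{eq:P}, we get
\begin{equation}\label{eq:phases}
N\sum_{l\geq0}\varepsilon_l\sqrt{E_{k_l}/N+2\Gamma^2}\lesssim R .
\end{equation}

\smallskip\noindent\textbf{Step 3: comparison with the integral.}
Let $\psi(\tau)=\varepsilon_0\sqrt{Q_S(\tau)/N}/(c_1\tau)$. Let $\tau_l$ be the length of the interval $\{\tau>0:\psi(\tau)\geq4^l\}$. We claim that
\[
c_1\tau_l\leq\varepsilon_l\sqrt{E_{k_l}/N+2\Gamma^2}.
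\]
Take $\tau$ in that interval. Then $Q_S(\tau)=E_k$ for some $k\geq1$ with $b_k>\tau$. If $k\leq k_l$, then $c_1\tau\leq\varepsilon_l\sqrt{E_{k_l}/N}$. Otherwise $\tau<b_{k_l+1}$, and \eqref{eq:kl} fails at $k_l+1$. As $E_{k_l+1}\leq E_{k_l}+\Gamma^2$, the claim holds in both cases.

For $\tau<\tau_0$ we have $\ln(1+\psi^2)\leq3\,\#\{l\geq0:\psi\geq4^l\}$. For $\tau>\tau_0$ we have $\psi(\tau)\leq\tau_0/\tau$, because $\tau\psi(\tau)$ is nonincreasing. Hence $\int_0^\infty\ln(1+\psi^2)\dd\tau\leq4\sum_l\tau_l$.

Finally, recall that $m\leq N/c_0$, and note that $\psi(\tau)^2\asymp L_mQ_S(\tau)/(N\tau)^2$. Substitute $s=N\tau/c_0$ in \eqref{eq:Js} and use the monotonicity of $Q_S$. This gives
\[
J_m(S)\leq\frac N{c_0}\int_0^\infty\ln\Bigl(1+\frac{L_mQ_S(\tau)}{N^2\tau^2}\Bigr)\dd\tau\lesssim N\sum_l\tau_l\lesssim R ,
\]
by \eqref{eq:phases}. Therefore $\Psi\leq\Lambda+J_m(P)+J_m(S)\lesssim R$.\qed

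\subsection{Proof of Corollary~\ref{cor:mom}}\label{app:mom}

Let $U=1$ and $X_t=X$. By Theorems~\ref{thm:up} and~\ref{thm:low}, we must maximize $\Psi$ over the admissible lists $(a_t)$. We always have $\Lambda\geq hX^\alpha$ and $D_t\lesssim X^\alpha+G_t\ind{a_t>X}$.

\smallskip\noindent\textbf{The case $p\leq2\alpha-2$.}
Let $q=p/(\alpha-1)\in[1,2]$. The $h$ largest $G_t$ sum to at most $h^{1-1/q}\|G\|_q$. The others are at most $h^{-1/q}\|G\|_q$, so they satisfy $(h\sum G_t^2)^{1/2}\leq h^{1-1/q}\|G\|_q$. Lemma~\ref{lem:J}(b) gives the upper bound. For the lower bound, take $h$ residuals equal to $\sigma(T/h)^{1/p}$ and the others zero.

\smallskip\noindent\textbf{Upper bounds for $p>2\alpha-2$.}
Let $Q$ and $J$ refer to the set of all rounds. We first show that $\Psi\lesssim hX^\alpha+J$. Let $s$ be the sum of $G_t$ over at most $h$ rounds with $a_t>X$; such rounds have $b_t>G_t$. Those with $G_t\geq s/(2h)$ carry at least half of $s$, so $Q(s/(2h))\geq s^2/(4h)$. Since $h\leq d$ and $L_h\gtrsim h$, Lemma~\ref{lem:J}(c) gives $J_h\gtrsim s$, as required.

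For $p<\infty$ put $\nu=(p-2\alpha+2)/\alpha$. The inequalities of Jensen and Markov give $Q(\sigma^\alpha s)\leq TX^2\sigma^{2\alpha-2}\min\{1,s^{-\nu}\}$. With $A=L_m(d\kappa/m)^2$ and $\vartheta=2\alpha/(p+2)<1$,
\[
J_m\leq m\sigma^\alpha\int_0^\infty\ln\Bigl(1+\frac{A\min\{1,s^{-\nu}\}}{s^2}\Bigr)\dd s\lesssim\sigma^\alpha\min\Bigl\{d\kappa\sqrt{L_m},\ m^{1-\vartheta}(d\kappa)^\vartheta L_m^{\vartheta/2}\Bigr\}.
\]
The second term is always $\lesssim d\kappa^\vartheta$. For $\kappa\leq1$, use the first term when $m\geq d\kappa$. When $m<d\kappa$, use the second, together with $L_m\leq\ln(\e/\kappa)\ln(\e d\kappa/m)$. This also covers $p=\infty$ with $\kappa\leq1$.

For $p=\infty$ the integral stops at $s=1$, and it is $\lesssim\ln(2+A)$. Under the exponential condition, $\min\{1,s^{-\nu}\}$ is replaced by $2\e^{-s/2}$, and the integral is $\lesssim\ln^2(2+A)$. In both cases, for $\kappa>1$, the maximum over $m$ is attained up to a constant at $m=d$.

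\smallskip\noindent\textbf{Lower bounds for $p>2\alpha-2$.}
Take $a_t=\sigma$ for all $t$. At least $T/2$ rounds lie outside any $O$. So $J_m(O^c)\gtrsim\sigma^\alpha\min\{m,d\kappa\sqrt{L_m}\}$ and $J_d(O^c)\geq d\sigma^\alpha\ln(1+\kappa^2/2)$. The first bound, at $m=\max\{1,d\sqrt\kappa\}$, settles $\kappa\leq1$. The second settles $p=\infty$.

For $p<\infty$ and $\kappa>1$, let $n=T\kappa^{-2p/(p+2)}$ and $a=\sigma\kappa^{2/(p+2)}$, so that $X\sqrt n=da$. Take $\lfloor n\rfloor$ residuals equal to $a$ and the others zero. If $n\geq4h$, then $J_d(O^c)\geq da^\alpha\ln(3/2)$. Otherwise $da^\alpha\lesssim hX^\alpha\leq\Lambda$.

Under the exponential condition, take $n=T/\kappa$ and $a^2=\sigma^2\ln\kappa$. If $n\geq4h$, then $J_d(O^c)\geq da^2\ln(1+\kappa/(2\ln\kappa))\gtrsim d\sigma^2\ln^2\kappa$. Otherwise $hX^2\geq d^2\sigma^2\kappa/4$, which suffices.\qed

\section{Lemmas}

\begin{lemma}[Properties of $\Psi$]\label{lem:J}\leavevmode
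\begin{enumerate}
\item[(a)] $J_m(S\cup S')\leq J_m(S)+J_m(S')$. Multiplying all $G_t$ and $b_t$ by $c>0$ multiplies $J_m$ by $c$. Neither $J_m$ nor $\Psi$ decreases when a round is added or an entry of a triple is increased.
\item[(b)] $J_m(S)\leq\pi(L_m\sum_{t\in S}G_t^2)^{1/2}$, and $L_m\leq h$.
\item[(c)] $J_m(S)\geq v\ln(1+L_mQ_S(v/m)/v^2)$ for all $v>0$.
\item[(d)] If $O$ consists of the $h$ rounds with the largest $D_t$ (of all rounds if $T\leq h$), then $D_t\leq\Lambda/h$ outside $O$, and $J(O^c)\leq\pi\Psi$.
\end{enumerate}
\end{lemma}

\begin{proof}
A change of variable gives
\begin{equation}\label{eq:Js}
J_m(S)=\int_0^\infty\ln\bigl(1+L_mQ_S(s/m)/s^2\bigr)\dd s .
\end{equation}
Part (a) follows from the subadditivity and monotonicity of $\ln(1+x)$, and from rescaling $s$. Part (b) follows from $\int_0^\infty\ln(1+A/s^2)\dd s=\pi\sqrt A$. Part (c) holds because the integrand is nonincreasing. For (d), let $O'$ attain the minimum in \eqref{eq:Psi}. By (a) and (b), $J(O^c)\leq J(O'^c)+J(O'\setminus O)\leq J(O'^c)+\pi\Lambda$.
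\end{proof}

The next lemma is a form of the duality of \cite{AABR,FRS}. Consider a game in which a player sees $x$, chooses $\bw\in B_1(1)$, sees $y$, and suffers a loss $\ell(\bw;x,y)$ that is convex and continuous in $\bw$. A \emph{scenario} is a finite tree. Each inner node carries a value $x$ and a finitely supported law for $y$, and its children are indexed by the support of that law. At each inner node we play a minimizer of the expected loss.

\begin{lemma}[Backward induction]\label{lem:dual}
Let $\Phi$ be a real function of finite histories. Suppose that $\sum_t\ell(\bw_t;x_t,y_t)+\Phi$ has nonpositive expectation in every scenario. Then some deterministic strategy makes this quantity nonpositive on every finite history.
\end{lemma}

\begin{proof}
For a history $z$, let $V(z)$ be the supremum over scenarios of the expectation of the total loss along the random branch $z'$ plus $\Phi(zz')$. The one-node tree is allowed, so $V\geq\Phi$. By assumption, $V(\emptyset)\leq0$. Joining scenarios at a new root shows that, for every $x$ and every finitely supported law of $y$,
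\[
\min_{\bw}\E\bigl[\ell(\bw;x,y)+V(z,x,y)\bigr]\leq V(z).
\]
In particular $V$ is finite. The sets $\{\bw:\ell(\bw;x,y)+V(z,x,y)\leq V(z)\}$, indexed by $y$, are compact. By the minimax theorem, any finitely many of them intersect. So they all have a common point, which we play. Induction gives $\sum_t\ell(\bw_t;x_t,y_t)+V(z)\leq0$ on every history $z$.
\end{proof}

For Theorem~\ref{thm:up} we take $\Phi=\sup_{\bu}\{-\sum_t|r_t(\bu)|^\alpha-C_\alpha\Psi(r(\bu))\}$. For Theorem~\ref{thm:oco} there is no $x$, the outcome $y$ is the loss with its two constants, and $\Phi=-\min_{\bu}\sum_t\ell_t(\bu)-C\Psi$.

The last lemma is close to known lower bounds on shattering dimensions of convex hulls \cite{MS04}. It uses the following form of Kashin's theorem \cite{Sch}; see also \cite[Section~IV-A]{LV}. \emph{There are an integer $K_0$ and a number $c>0$ such that, for every $n$, some $n\times K_0n$ matrix $A$ with entries $\pm1$ satisfies $\|A^\top\bw\|_1\geq cK_0n\|\bw\|_2$ for all $\bw\in\R^n$.} By duality, the image of $[-1,1]^{K_0n}$ under $A/(K_0n)$ contains the Euclidean ball of radius $c$.

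\begin{lemma}[Independent blocks of features]\label{lem:embed}
There is an absolute constant $c_0\in(0,1]$ with the following property. Let $m\in[1,d]$ and $H=\lfloor L_m\rfloor$. There are an integer $n$ with $nH\geq c_0m$, and features $\bz_{k,i}\in[-1,1]^d$ for $k\leq H$ and $i\leq n$, such that every array $(\zeta_{k,i})$ with $\max_k\sum_i\zeta_{k,i}^2\leq c_0^2$ equals $(\bu\cdot\bz_{k,i})$ for some $\bu\in B_1(1)$.
\end{lemma}

\begin{proof}
Let $c_0=\min\{c,1/(6K_0)\}$. If $m<3K_0H$, take $n=1$. Use $2^{H-1}\leq d$ coordinates, indexed by the vectors $s\in\{\pm1\}^H$ with $s_1=1$, and put $z_{k,1}(s)=s_k$. The ball then realizes all of $[-1,1]^H$.

Otherwise take $n=\lfloor m/(3K_0H)\rfloor$. Since $2^H\leq\e d/m$, we have $K_0n2^H\leq d$. Use coordinates $(j,s)$ with $j\leq K_0n$ and $s\in\{\pm1\}^H$, and put $z_{k,i}(j,s)=A_{ij}s_k$. For each block $k$, choose $\bt_k\in[-1,1]^{K_0n}$ with $A\bt_k/(K_0n)=(\zeta_{k,i})_i$. The probability vector
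\[
u(j,s)=\frac1{K_0n}\prod_{k\leq H}\frac{1+s_k\theta_{k,j}}2
\]
has the required inner products. In both cases the unused coordinates are set to zero.
\end{proof}

\end{document}
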